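\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\RR}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sgn}{sgn}

\title{Accuracy of the Markov Moment Method\\ for the Heat Equation on a Half-Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control system $w_t=w_{xx}$, $w(0,\cdot)=u$, $x>0$, $t\in(0,T)$, is considered with real controls $|u|\le L$. A state reachable from the origin can be approximated by solving a Markov power moment problem truncated at order $N$. Let $d_N$ be the largest error compatible with the retained moments, measured in the $L^2$-norm of the odd extension. It is proved that
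$2.299\,L\tau_N^{1/4}\le d_N\le 2.436\,L\tau_N^{1/4}$
for every reachable state and every $N$, where $\tau_N\le T/(N+2)^2$ is an explicit function of the moments. The best constants are found for each $N$. If the state is reachable under a bound smaller than $L$, then both bang-bang solutions with $N+1$ switchings have errors of exact order $N^{-1/2}$. If, in addition, the state has a limit at $x=0^+$, the exact asymptotics of these errors is obtained, and the rescaled switching points tend to squares of zeros of Bessel functions. Examples are given.

\medskip
\noindent\textsl{Key words:} heat equation, reachability, Markov power moment problem, bang-bang control, canonical moments, Chebyshev polynomial.

\noindent\textsl{Mathematical Subject Classification 2010:} 93B03, 35K05, 44A60, 41A44.
\end{abstract}

\section{Introduction}

Let $T>0$ and $L>0$. We deal with the control system
\begin{align}
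&w_t=w_{xx},&&x>0,\ t\in(0,T),\label{eq}\\
&w(0,\cdot)=u,&&t\in(0,T),\\
&w(\cdot,0)=0,&&x>0,\label{ic}
\end{align}
where $u$ is real and $\|u\|_{L^\infty(0,T)}\le L$. States are extended to odd functions of $x$ and are measured in $L^2(\R)$. Let $\RR_T^L$ be the set of states attained at time $T$.

Fardigola and Khalina \cite[Theorem 4.4]{FK} described $\RR_T^L$ by a Markov moment problem. A state $W^T\in\RR_T^L$ is attained by the control $u(t)=v(T-t)$, where $v$ has the power moments
\begin{equation*}
\omega_j=\frac{j!}{(2j+1)!}\int_0^\infty x^{2j+1}W^T(x)\,dx,\qquad j=0,1,\dots
\end{equation*}
To construct controls, they replaced $v$ by a solution $f$ of the truncated problem
\begin{equation}\label{mp}
\|f\|_{L^\infty(0,T)}\le L,\qquad \int_0^T\xi^jf(\xi)\,d\xi=\omega_j,\quad j=0,\dots,N.
\end{equation}
They proved that the resulting end states converge to $W^T$ as $N\to\infty$ \cite[Theorem 4.5]{FK}, and they computed bang-bang solutions of \eqref{mp} for two targets. The method was later carried over to Neumann controls \cite{FK2} and to a half-plane \cite{FK3}. As far as we know, no rate of convergence and no lower estimate of the error have been given. The results on the reachable space (see, e.g., \cite{MRR,DE}) and on the cost of reaching a state \cite{G} concern other questions.

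We ask how large the error of this method is, and whether it can be read from $\omega_0,\dots,\omega_N$ before any control is computed. Let $d_N$ be the diameter of the set of end states generated by the solutions of \eqref{mp}. It is the largest error that can occur for a target with these moments. We show that a single number determines $d_N$ up to a factor less than $1.06$:
\begin{equation}\label{intro}
2.299\,L\tau_N^{1/4}\le d_N\le 2.436\,L\tau_N^{1/4},\qquad
\tau_N=T\Bigl(\sum_{j=0}^{N+1}r_j\Bigr)^{-1}\Bigl(\sum_{j=0}^{N+1}\frac1{r_j}\Bigr)^{-1}.
\end{equation}
Here $r_j$ are rational functions of the moments, and $\tau_N=0$ if \eqref{mp} has only one solution (Definition \ref{reg}). Nothing is assumed about $W^T\in\RR_T^L$.

In Section \ref{p}, we collect the facts on problem \eqref{mp} that we need. They are classical: the exponential transform, principal solutions and Markov's inequalities \cite{KN}, the Schur algorithm \cite{S}, and canonical moments \cite{DS}. They express $d_N$ through a polynomial $P$ for which all zeros of $P(1-P)$ are real.

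In Section \ref{a}, we prove \eqref{intro} with the best constants for each $N$ (Theorem \ref{main}) and find the exact worst error over $\RR_T^L$ (Corollary \ref{worst}). The main step is Theorem \ref{mono}: the ratio $d_N/\tau_N^{1/4}$ is monotone in each critical value of $P$. The parametrization of such polynomials by critical values is well known \cite{EY}. Deforming them to a Chebyshev polynomial is also a known device; see \cite{SS} for a different extremal problem. The monotonicity itself appears to be new.

In Section \ref{r}, we consider targets in $\RR_T^{L'}$ with $L'<L$. For each of them, the two bang-bang solutions with $N+1$ switchings have errors of exact order $N^{-1/2}$, however smooth the target is (Theorem \ref{order}). If, moreover, $W^T(0^+)$ exists, this value alone determines the leading terms of the errors and of the last switching times (Theorem \ref{asym}). Zeros of Bessel functions appear here, as they do for orthogonal polynomials at a hard edge; see \cite{ELW} for general results of that kind. We obtain them from Kasahara's theorem on strings \cite{K}. What we add is the identification of the scale and of the error.

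In Section \ref{ex}, we return to Examples 8.1 and 8.2 of \cite{FK}, where the exact controls touch the constraint. We show that the error is $o(N^{-1})$ in the first one and is asymptotic to $2.734\ldots/N$ in the second one.

\section{Notation}\label{n}

By $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ we denote the norm and the inner product of $L^2(\R)$. Functions on $(0,T)$ are extended by zero. For $f\in L^\infty(0,\infty)$, put
\begin{equation*}
(\KK f)(x)=\sqrt{\frac2\pi}\,x\int_0^\infty e^{-\frac{x^2}{4\xi}}\frac{f(\xi)}{(2\xi)^{3/2}}\,d\xi,
\qquad \wh f(t)=\int_0^\infty e^{-t\xi}f(\xi)\,d\xi .
\end{equation*}
A hat always denotes the Laplace transform. We have $\KK1=1$ for $x>0$. The substitution $\xi\mapsto1/\xi$ turns $\KK$ into a Laplace transform, so $\KK$ is injective.

The end state of \eqref{eq}--\eqref{ic} with $u(t)=f(T-t)$ is $\KK f$, and its Fourier transform is $-\sqrt{2/\pi}\,i\sigma\wh f(\sigma^2)$ \cite[Section 3]{FK}. Hence
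\begin{equation}\label{pl}
\langle\KK f,\KK g\rangle=\frac2\pi\int_0^\infty t^{1/2}\wh f(t)\wh g(t)\,dt,\qquad f,g\in L^\infty(0,T).
\end{equation}

Throughout the paper, $W^T=\KK v\in\RR_T^L$, $N\ge0$, and
\begin{equation*}
n=N+2.
\end{equation*}
Let $\MM_N$ be the set of solutions of \eqref{mp}, and let $\MM_{-1}$ be the ball of radius $L$ in $L^\infty(0,T)$. Thus $v\in\MM_N$. Put
\begin{equation*}
d_N=\sup\{\|\KK f-\KK g\|: f,g\in\MM_N\}.
\end{equation*}
Denote by $[\omega_j^-,\omega_j^+]$ the range of $\int_0^T\xi^jf\,d\xi$ over $f\in\MM_{j-1}$.

\begin{definition}\label{reg}
Problem \eqref{mp} is called \emph{regular} if $\omega_j^-<\omega_j<\omega_j^+$ for $j=0,\dots,N$. In this case we put
\begin{gather}
r_0=1,\qquad r_{j+1}=r_j\left(\frac{\omega_j-\omega_j^-}{\omega_j^+-\omega_j}\right)^{(-1)^j},\quad j=0,\dots,N,\label{rj}\\
X_n=\sum_{j=0}^{n-1}r_j,\qquad M_n=\sum_{j=0}^{n-1}\frac1{r_j},\qquad \tau_N=\frac T{X_nM_n}.\nonumber
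\end{gather}
Otherwise we put $\tau_N=0$.
\end{definition}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\tau_N\le T/n^2 .
\end{equation}

The substitution $f(\xi)=Lf_1(\xi/T)$ preserves $r_j$ and gives $\|\KK f\|=LT^{1/4}\|\KK f_1\|$. Therefore we take $L=T=1$ in Section \ref{p} and in all proofs.

\section{Preliminary}\label{p}

We use three variables related by
\begin{equation*}
s=\frac{(1-z)^2}{4z}=\sinh^2k,\qquad z=e^{-2k}.
\end{equation*}
The disc $|z|<1$ is mapped conformally onto the complement of $[-1,0]$ in the extended $s$-plane. Let $\mathcal C$ consist of the constants $0$, $\infty$ and of all functions that are holomorphic in the disc, are real on $(-1,1)$, and have positive real part. Put
\begin{equation*}
Z_f=\exp\left(\frac12\int_0^1\frac{f(\xi)\,d\xi}{\xi+s}\right).
\end{equation*}
The map $f\mapsto Z_f$ is a bijection of $\MM_{-1}$ onto the set of $Z\in\mathcal C$ equal to $1$ at $z=0$. Indeed, $|\arg Z_f|<\pi/2$. Conversely, given $Z$, put $f(\xi)=-\frac2\pi\arg Z|_{s=-\xi+i0}$. Then the bounded harmonic functions $\arg Z$ and $\arg Z_f$ have the same boundary values, so $Z=Z_f$.

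For a regular problem, denote
\begin{equation}\label{ABCD}
\begin{pmatrix}A&B\\C&D\end{pmatrix}=U_{r_0}U_{r_1}\cdots U_{r_{n-1}},\qquad
U_r=\begin{pmatrix}\cosh k&r\sinh k\\ r^{-1}\sinh k&\cosh k\end{pmatrix}.
\end{equation}

\begin{lemma}\label{schur}
If problem \eqref{mp} is not regular, then $\MM_N=\{v\}$. If it is regular, then $f\in\MM_N$ iff $Z_f=(AY+B)/(CY+D)$ with $Y\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $S_r$ be the linear fractional map with the matrix $U_r$. The equality $Z=S_rY$ means that
\begin{equation}\label{step}
\frac{Z-r}{Z+r}=z\,\frac{Y-r}{Y+r}.
\end{equation}
By the Schwarz lemma, $S_r$ maps $\mathcal C$ bijectively onto $\{Z\in\mathcal C:Z|_{z=0}=r\}$.

Suppose that $\MM_{j-1}$ is described by $Z_f=S_{r_0}\cdots S_{r_j}Y$, $Y\in\mathcal C$. This is true for $j=0$. Let $\alpha\in[-1,1]$ be the value of $(Y-r_j)/(Y+r_j)$ at $z=0$. Then $S_{r_j}Y=r_j(1+2\alpha z+\dots)$. If two functions equal $\rho>0$ at $z=0$ and differ by $\delta z^i+\dots$, $i\ge1$, then their images under $S_r$ differ by $4r^2(\rho+r)^{-2}\delta z^{i+1}+\dots$. Hence the coefficient of $z^{j+1}$ in $Z_f$ is a strictly increasing affine function of $\alpha$.

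Since $1/s=4z+O(z^2)$, the same coefficient equals $(-1)^j2^{2j+1}\int_0^1\xi^jf\,d\xi$ plus a polynomial in $\omega_0,\dots,\omega_{j-1}$. Therefore the condition $\int_0^1\xi^jf\,d\xi=\omega_j$ is equivalent to
\begin{equation*}
\alpha=(-1)^j\,\frac{2\omega_j-\omega_j^+-\omega_j^-}{\omega_j^+-\omega_j^-}.
\end{equation*}
If $\omega_j=\omega_j^\pm$, this forces $Y\equiv0$ or $Y\equiv\infty$, and $f$ is unique. Otherwise it means that $Y|_{z=0}=r_{j+1}$, i.e., $Y\in S_{r_{j+1}}\mathcal C$. Induction completes the proof.
\end{proof}

Formula \eqref{step} is the Schur algorithm. It gives $r_1,\dots,r_{N+1}$ from $\omega_0,\dots,\omega_N$ in finitely many arithmetic operations.

In the rest of the section the problem is regular. Define its \emph{principal solutions} $v_N^\pm$ and their end states by
\begin{equation*}
Z_{v_N^+}=A/C,\qquad Z_{v_N^-}=B/D,\qquad W_N^\pm=\KK v_N^\pm .
\end{equation*}

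\begin{lemma}\label{princ}
The functions $v_N^\pm$ take only the values $1$ and $-1$, have exactly $N+1$ switchings in $(0,1)$, and satisfy $v_N^\pm(0^+)=\pm1$. No other solution with values $\pm1$ has at most $N+1$ switchings. Moreover,
\begin{equation}\label{br}
\wh v_N^{\,-}(t)\le\wh f(t)\le\wh v_N^{\,+}(t),\qquad t>0,\ f\in\MM_N .
\end{equation}
\end{lemma}

\begin{proof}
The entries of \eqref{ABCD} are homogeneous polynomials of degree $n$ in $\cosh k$, $\sinh k$ with nonnegative coefficients. Here $A,D$ are even in $\sinh k$, and $B,C$ are odd. So $A^2$, $B^2$, $C^2$, $D^2$ and $BC$ are polynomials in $s$ of degree exactly $n$. Since $AD-BC=1$, the fraction $A^2/C^2$ is irreducible.

Differentiate the equality $\int_0^1v_N^+(\xi)(\xi+s)^{-1}d\xi=\ln(A^2/C^2)$. We see that $v_N^+$ is a step function, and its jump at $\xi$ is minus the order of $A^2/C^2$ at $s=-\xi$. The order at $s=0$ is $-1$. The orders in $(-1,0)$ are even, because $k$ is a local coordinate there. Since $|v_N^+|\le1$, it follows that $v_N^+(0^+)=1$ and $|v_N^+|=1$ on $(0,1)$. The sum of the moduli of all jumps, including those at $0$ and $1$, is $2n$. So there are $n-1$ switchings. The argument for $v_N^-$ is the same.

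Let $g\in\MM_N$ have values $\pm1$ and switchings $\xi_1,\dots,\xi_l$, $l\le N+1$. Put $\Pi(\xi)=g(0^+)\prod_i(\xi_i-\xi)$. Then $(g-f)\Pi\ge0$ for all $f\in\MM_N$. If $l\le N$, the integral of this product vanishes, so $\MM_N=\{g\}$. This contradicts Lemma \ref{schur}. Thus $l=N+1$. Let $q$ be the polynomial of degree at most $N$ interpolating $e^{-t\xi}$ at the switchings. By the remainder formula, $e^{-t\xi}-q(\xi)$ has the sign of $\prod_i(\xi_i-\xi)$. Hence
\begin{equation*}
g(0^+)\bigl(\wh g(t)-\wh f(t)\bigr)=g(0^+)\int_0^1(g-f)(e^{-t\xi}-q)\,d\xi\ge0 .
\end{equation*}
For $g=v_N^\pm$ this is \eqref{br}. For an arbitrary $g$, together with \eqref{br}, it gives $\wh g=\wh v_N^{\,+}$ or $\wh g=\wh v_N^{\,-}$.
\end{proof}

By \eqref{pl} and \eqref{br}, $\langle W_N^+-\KK f,\KK f-W_N^-\rangle\ge0$ for $f\in\MM_N$. In other words, $\KK\MM_N$ lies in the ball having the segment $[W_N^-,W_N^+]$ as a diameter. Thus
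\begin{equation}\label{diam}
d_N=\|W_N^+-W_N^-\|,\qquad \Bigl\|W^T-\frac{W_N^++W_N^-}2\Bigr\|\le\frac{d_N}2\le\max_\pm\|W^T-W_N^\pm\|\le d_N .
\end{equation}

Put $h=(v_N^+-v_N^-)/2$ and $\Delta(s)=BC$. Since $B\sim X_nk$ and $C\sim M_nk$ as $k\to0$, we have
\begin{equation}\label{hD}
\int_0^1\frac{h(\xi)\,d\xi}{\xi+s}=\ln\frac{AD}{BC}=\ln\Bigl(1+\frac1{\Delta(s)}\Bigr),\qquad \Delta(0)=0,\quad\Delta'(0)=\frac1{\tau_N}.
\end{equation}
In particular, all zeros of $\Delta(1+\Delta)$ lie in $[-1,0]$.

If $\omega_0=\dots=\omega_N=0$, then all $r_j$ equal $1$ by symmetry. In this case
\begin{equation}\label{zero}
\tau_N=n^{-2},\qquad\Delta=\sinh^2nk,\qquad v_N^\pm=\pm\chi_n,\qquad \chi_n(\xi)=\sgn\sin\bigl(2n\arcsin\sqrt\xi\bigr).
\end{equation}

\section{Accuracy}\label{a}

For $l\ge1$, define $\kappa_l>0$ by
\begin{equation}\label{kap}
\kappa_l^2=\frac{16\,l}{\sqrt\pi}\sum_{i,j=0}^{2l-1}(-1)^{i+j+1}\Bigl(\sin^2\frac{\pi i}{2l}+\sin^2\frac{\pi j}{2l}\Bigr)^{1/2}.
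\end{equation}

\begin{theorem}\label{main}
For every $W^T\in\RR_T^L$ and every $N\ge0$,
\begin{equation}\label{two}
\kappa_1L\tau_N^{1/4}\le d_N\le\kappa_{N+2}L\tau_N^{1/4}.
\end{equation}
For each $N$, both constants are the best possible. The sequence $\kappa_l$ is nondecreasing, and
\begin{align*}
\kappa_1&=4\pi^{-1/4}\sqrt{2-\sqrt2}=2.2995\ldots,\\
\kappa_\infty=\lim_{l\to\infty}\kappa_l&=\Bigl(\frac{8(2\sqrt2-1)}{\pi^{3/2}}\,\zeta\Bigl(\frac32\Bigr)\sum_{j=0}^\infty\frac{(-1)^j}{(2j+1)^{3/2}}\Bigr)^{1/2}=2.435\ldots
\end{align*}
\end{theorem}

First we study the polynomials arising in \eqref{hD}. For $n\ge1$, let $\PP_n$ be the set of real polynomials $P$ of degree $n$ such that $P(0)=0$, $P'(0)>0$, and all zeros of $P(1-P)$ lie in $[0,\infty)$. For $P\in\PP_n$, put $\Delta(s)=-P(-s)$ and
\begin{equation*}
\Theta(t)=\sum_{P(\xi)=0}e^{-t\xi}-\sum_{P(\xi)=1}e^{-t\xi},\qquad
Q(P)=\sqrt{P'(0)}\int_0^\infty t^{-3/2}\Theta(t)^2\,dt,
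\end{equation*}
where the roots are counted with multiplicities. The value $Q(P)$ does not change when $P(\xi)$ is replaced by $P(a\xi)$, $a>0$.

Since $P$ and $1-P$ have only real zeros, the critical points $0<c_1<\dots<c_{n-1}$ of $P$ are simple, its maxima are at least $1$, and its minima are at most $0$. Thus
\begin{equation*}
y_j=(-1)^{j-1}\bigl(2P(c_j)-1\bigr)\ge1,\qquad j=1,\dots,n-1.
\end{equation*}
The zeros $a_j$, $b_j$ of $P(1-P)$ are arranged as
\begin{equation*}
0=b_0<a_1\le c_1\le b_1<a_2\le c_2\le b_2<\dots\le b_{n-1}<a_n .
\end{equation*}
At $a_j$ and $b_j$, the polynomial $P$ equals $1$ for odd $j$ and $0$ for even $j$. We have
\begin{equation}\label{Th}
\wh\Theta(s)=\frac{\Delta'}{\Delta(1+\Delta)}=\frac K{s(s+a_n)}\prod_{j=1}^{n-1}\frac{s+c_j}{(s+a_j)(s+b_j)},\qquad K>0 .
\end{equation}

Every finite sequence of alternating signs is the sequence of critical values of a real polynomial with real zeros, and this polynomial is unique up to an increasing affine change of the variable \cite[Theorem 1]{EY}. Apply this to $2P-1$. Each $y\in[1,\infty)^{n-1}$ then corresponds to exactly one $P_y\in\PP_n$ with $P_y'(0)=1$.

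The polynomial $P_y$ depends smoothly on $y$, up to the boundary. Indeed, a variation $\dot P$ preserving the normalization has degree at most $n$ and a double zero at $0$. It changes the critical values by $\dot P(c_j)$, and these $n-1$ numbers determine it. So the inverse function theorem applies. The point $y=(1,\dots,1)$ corresponds to the Chebyshev polynomial
\begin{equation*}
P_n^*(\xi)=\sin^2\bigl(n\arcsin(\sqrt\xi/n)\bigr).
\end{equation*}

We say that a rational function is \emph{of positive type} if, for large $s$, it is the Laplace transform of a nonnegative measure on $[0,\infty)$. Sums and products preserve this property. The functions $1/(s+a)$, $a\in\R$, and $(s+b)/(s+a)$, $b\ge a$, are of positive type.

\begin{lemma}\label{dom}
For $P\in\PP_n$, the function $\Theta$ is nondecreasing, and
$0\le\Theta(t)\le\min\{1,5t/P'(0)\}$.
\end{lemma}

\begin{proof}
We have $\Theta(0)=0$ and $\Theta(\infty)=1$. By \eqref{Th}, $s\wh\Theta$ is of positive type, so $\Theta'\ge0$. Since $\Delta(s)\ge P'(0)s$ for $s>0$, taking $s=1/t$ we get
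\begin{equation*}
\Theta(t)\int_1^\infty\frac{e^{-\eta}}\eta\,d\eta\le\int_0^\infty e^{-s\eta}\frac{\Theta(\eta)}\eta\,d\eta=\ln\Bigl(1+\frac1{\Delta(s)}\Bigr)\le\frac t{P'(0)}.
\end{equation*}
The first integral exceeds $1/5$.
\end{proof}

Consequently, for polynomials of arbitrary degrees with $P'(0)=1$, pointwise convergence of $\Theta$ allows us to pass to the limit in the integral defining $Q$.

\begin{lemma}\label{star}
Let $c$ be a critical point of $P\in\PP_n$, and let $p$ be defined by $\wh p(s)=s\wh\Theta(s)/(s+c)$. Then
\begin{equation*}
p\ge0,\qquad tp'+ctp-p\ge0,\qquad t>0 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the class of functions $g\ge0$ on $(0,\infty)$ such that $e^{ct}g(t)/t$ is nondecreasing. We have to prove that $p\in\mathcal S$. For $t>a\ge0$,
\begin{equation*}
\frac{e^{ct}g(t-a)}t=e^{ca}\,\frac{e^{c(t-a)}g(t-a)}{t-a}\Bigl(1-\frac at\Bigr).
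\end{equation*}
So $\mathcal S$ is invariant under right shifts, and hence under convolution with nonnegative measures on $[0,\infty)$. It suffices to find $g\in\mathcal S$ such that $\wh p/\wh g$ is of positive type.

Suppose that $c\ge b_1$. Take $g=te^{-ct}$. By \eqref{Th},
\begin{equation*}
(s+c)^2\wh p=\frac K{s+a_n}\cdot\frac{s+c}{s+b_1}\prod_{j=1}^{n-1}\frac{s+c_j}{s+a_j}\prod_{j=2}^{n-1}\frac1{s+b_j}
\end{equation*}
is of positive type.

Suppose now that $c<b_1$. Then $c=c_1$ and $P(c)>1$. Take $\wh g=1/(1+\Delta)$. Let $\eta_1\le\dots\le\eta_{n-1}$ be the positive zeros of $P$. By Rolle's theorem, $\eta_j\le c_{j+1}$. Hence
\begin{equation*}
\frac{\wh p}{\wh g}=\frac{s\Delta'}{(s+c_1)\Delta}=\frac n{s+\eta_{n-1}}\prod_{j=1}^{n-2}\frac{s+c_{j+1}}{s+\eta_j}
\end{equation*}
is of positive type. It remains to check that $g\in\mathcal S$.

The roots of $P=1$ satisfy $\mu_1<c<\mu_2\le\dots\le\mu_n$. After a change of scale, we may assume that $c-\mu_1=1$. Put $w_j=1/(\mu_j-c)>0$ for $j\ge2$. The equality $P'(c)=0$ means that $\sum_{j\ge2}w_j=1$. For $F(t)=e^{ct}g(t)$, we have
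\begin{equation*}
\wh F(s)=\frac{R(s)}{s-1},\qquad R(s)=K_1\prod_{j\ge2}\frac1{1+w_js},\quad K_1>0 .
\end{equation*}
In particular, $F\ge0$. The Laplace transform of $tF'-F$ is
\begin{align*}
-s\wh F'-2\wh F&=\wh F\sum_{j\ge2}w_j\Bigl(\frac{2-s}{s-1}+\frac s{1+w_js}\Bigr)\\
&=R(s)\sum_{j\ge2}\frac{w_j}{1+w_js}\Bigl(1-w_j+\frac{1+w_j}{(s-1)^2}\Bigr).
\end{align*}
It is of positive type, because $w_j\le1$. Thus $F/t$ is nondecreasing, i.e., $g\in\mathcal S$.
\end{proof}

\begin{theorem}\label{mono}
For $n\ge2$, the function $Q(P_y)$ is strictly decreasing in each variable $y_i$ on $[1,\infty)^{n-1}$.
\end{theorem}

\begin{proof}
Put $c=c_i$, and let a dot denote $\partial/\partial y_i$. The polynomial $\dot P$ has a double zero at $0$, vanishes at $c_j$ for $j\ne i$, and equals $(-1)^{i-1}/2$ at $c$. Hence
\begin{equation*}
\dot P(\xi)=-\gamma\frac{\xi^2P'(\xi)}{\xi-c},\qquad \dot\Delta(s)=-\gamma\frac{s^2\Delta'(s)}{s+c},\qquad\gamma=\frac1{2c^2|P''(c)|}>0 .
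\end{equation*}
Define $\Psi$ by $\Psi'+c\Psi=\Theta$, $\Psi(0)=0$. Then $\Psi'$ is the function $p$ of Lemma \ref{star}. Integrating over a large circle, we get from \eqref{Th}
\begin{equation*}
\frac{\Theta(t)}t=\frac1{2\pi i}\oint e^{st}\ln\Bigl(1+\frac1{\Delta(s)}\Bigr)ds,\qquad
\frac{\dot\Theta(t)}t=\frac\gamma{2\pi i}\oint e^{st}\frac{s^2\wh\Theta(s)}{s+c}\,ds=\gamma p'(t).
\end{equation*}
The function $\Psi$ is bounded, and $\Psi=O(t^2)$ as $t\to0$. All poles of $\wh p$ lie in $(-\infty,-a_1]$, so $p$ and $p'$ decay exponentially, locally uniformly in $y$. Therefore we can differentiate under the integral sign and integrate by parts without boundary terms. With all integrals taken over $(0,\infty)$,
\begin{align*}
-\frac{\dot Q}{2\gamma}&=-\int t^{-1/2}(p+c\Psi)p'\,dt\\
&=-\frac14\int t^{-3/2}p^2\,dt+c\int t^{-1/2}p^2\,dt-\frac{3c}8\int t^{-5/2}\Psi^2\,dt .
\end{align*}
Here we have used the identity $\int t^{-3/2}\Psi p\,dt=\frac34\int t^{-5/2}\Psi^2dt$. Together with the Cauchy--Schwarz inequality, it also gives Hardy's inequality
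\begin{equation*}
\int t^{-5/2}\Psi^2\,dt<\frac{16}9\int t^{-1/2}p^2\,dt .
\end{equation*}
The inequality is strict because $\Psi$ is not a multiple of a power of $t$. Since $\int t^{-1/2}pp'dt=\frac14\int t^{-3/2}p^2dt$, we conclude that
\begin{equation*}
-\frac{\dot Q}{2\gamma}>\frac c3\int t^{-1/2}p^2\,dt-\frac14\int t^{-3/2}p^2\,dt
=\frac13\int t^{-3/2}p\,(tp'+ctp-p)\,dt .
\end{equation*}
The last integral is nonnegative by Lemma \ref{star}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the range of $Q$.} The function $\Theta$ corresponding to $P_l^*$ is
\begin{equation}\label{Thl}
\sum_{-l<j\le l}(-1)^j\exp\Bigl(-tl^2\sin^2\frac{\pi j}{2l}\Bigr).
\end{equation}
Since $\int_0^\infty t^{-3/2}(e^{-at}-1)\,dt=-2\sqrt{\pi a}$, we have $\kappa_l^2=\frac8\pi Q(P_l^*)$.

Let $P\in\PP_n$ and $P'(0)=1$. Theorem \ref{mono} gives $Q(P)\le Q(P_n^*)$. For $a\ge1$, the polynomial $P^a(\xi)=aP(\xi/a)$ belongs to $\PP_n$, and its parameters $y_j$ are nondecreasing in $a$. As $a\to\infty$, it tends to $P_1^*(\xi)=\xi$. One root of $P^a=1$ tends to $1$, and all the other positive zeros of $P^a(1-P^a)$ tend to $+\infty$. So $\Theta\to1-e^{-t}$. By Lemma \ref{dom} and Theorem \ref{mono}, $Q(P^a)$ decreases to $Q(P_1^*)$. Thus
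\begin{equation}\label{range}
\inf_{\PP_n}\frac8\pi Q=\kappa_1^2,\qquad\max_{\PP_n}\frac8\pi Q=\kappa_n^2 .
\end{equation}

\emph{Step 2: the estimate.} If the problem is not regular, then $d_N=\tau_N=0$. Otherwise take $\Delta$ from \eqref{hD}. Then $P(\xi)=-\Delta(-\xi)$ belongs to $\PP_n$, and $P'(0)=1/\tau_N$. Differentiating \eqref{hD} and comparing with \eqref{Th}, we get $t\wh h(t)=\Theta(t)$. By \eqref{pl} and \eqref{diam},
\begin{equation}\label{dQ}
d_N^2=4\|\KK h\|^2=\frac8\pi\,Q(P)\sqrt{\tau_N}.
\end{equation}
Now \eqref{two} follows from \eqref{range}.

\emph{Step 3: sharpness.} By \eqref{zero}, the upper bound is attained when $\omega_0=\dots=\omega_N=0$. For the lower bound, take any $P\in\PP_n$ with all $y_j>1$, scaled so that $a_n=1$. Let $h=(-1)^{j-1}$ on $(b_{j-1},a_j)$, $j=1,\dots,n$, and $h=0$ elsewhere. Then $t\wh h=\Theta$. By \eqref{Th}, $\Theta=O(t^n)$ as $t\to0$, so the moments of $h$ of orders $0,\dots,N$ vanish.

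Take the target generated by $v=1-|h|$ on $(0,1)$. The functions $v\pm h$ are two different solutions of \eqref{mp}, so the problem is regular. They take the values $\pm1$, and each has exactly one switching in every segment $[a_j,b_j]$ and no others. By Lemma \ref{princ}, $v_N^\pm=v\pm h$. Since $\Theta$ determines $P$, equality \eqref{dQ} holds with the chosen $P$. By \eqref{range} and the continuity of $Q(P_y)$, the constant $\kappa_1$ cannot be increased.

\emph{Step 4: the constants.} Let $P\in\PP_l$, $P'(0)=1$, and let all $y_j>1$. For small $\varepsilon>0$, the equation $(1-\varepsilon\xi)P(\xi)=1$ has $l$ real roots close to those of $P=1$. The remaining root is then real. It is positive, because the left side is nonpositive for $\xi\le0$, and it tends to infinity as $\varepsilon\to0$. So $(1-\varepsilon\xi)P\in\PP_{l+1}$, and by Lemma \ref{dom}
\begin{equation*}
Q(P)=\lim_{\varepsilon\to0}Q\bigl((1-\varepsilon\xi)P\bigr)\le Q(P_{l+1}^*).
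\end{equation*}
Letting $y\to(1,\dots,1)$, we get $\kappa_l\le\kappa_{l+1}$.

Since $l\sin(\pi|j|/(2l))\ge|j|$ for $|j|\le l$, sum \eqref{Thl} tends to
\begin{equation*}
\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2t/4}=\frac2{\sqrt{\pi t}}\sum_{j\in2\mathbb Z+1}e^{-j^2/t},
\end{equation*}
where the equality is the Poisson formula. By Lemma \ref{dom},
\begin{equation*}
\kappa_\infty^2=\frac{16}{\pi^{3/2}}\sum_{i,j\in2\mathbb Z+1}(i^2+j^2)^{-3/2}.
\end{equation*}
The pairs of odd integers are exactly those with $i^2+j^2\equiv2\pmod4$. By Jacobi's two-square theorem, the last sum equals $(\sqrt2-\frac12)\zeta(\frac32)\sum_{j\ge0}(-1)^j(2j+1)^{-3/2}$.
\end{proof}

\begin{corollary}\label{worst}
For every $N\ge0$,
\begin{equation*}
\max_{W^T\in\RR_T^L}\ \max_{f\in\MM_N}\|W^T-\KK f\|=\frac{\kappa_{N+2}\,LT^{1/4}}{\sqrt{N+2}}.
\end{equation*}
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{two} and \eqref{cs}. By \eqref{zero}, it is attained for $v=\chi_n$, $f=-\chi_n$.
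\end{proof}

\section{Convergence rate}\label{r}

The order in Corollary \ref{worst} is not caused by exceptional targets.

\begin{theorem}\label{order}
Let $W^T\in\RR_T^{L'}$ with $L'<L$. Then problem \eqref{mp} is regular for every $N\ge0$, and
\begin{equation*}
\frac{L-L'}2\cdot\frac{\kappa_{N+2}T^{1/4}}{\sqrt{N+2}}\le\|W^T-W_N^\pm\|\le\frac{L+L'}2\cdot\frac{\kappa_{N+2}T^{1/4}}{\sqrt{N+2}}.
\end{equation*}
\end{theorem}

\begin{proof}
The functions $v\pm(1-L')\chi_n$ belong to $\MM_N$, so the problem is regular. The functions $0$ and $\pm(v_N^\pm-v)/(1+L')$ solve the problem with zero moments. Applying \eqref{br} to both problems, we get
\begin{equation}\label{cmp}
0\le(1-L')\wh\chi_n\le\pm(\wh v_N^{\,\pm}-\wh v)\le(1+L')\wh\chi_n .
\end{equation}
It remains to use \eqref{pl} and the equality $\|\KK\chi_n\|=\kappa_n/(2\sqrt n)$.
\end{proof}

Let $j_{\nu,1}<j_{\nu,2}<\dots$ be the positive zeros of the Bessel function $J_\nu$. For $0<\nu<1$, put
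\begin{equation*}
E(\nu)=\biggl(\frac8\pi\int_0^\infty\Bigl(\nu+\sum_{l=1}^\infty\bigl(e^{-j_{\nu,l}^2t}-e^{-j_{-\nu,l}^2t}\bigr)\Bigr)^2\frac{dt}{t^{3/2}}\biggr)^{1/2}.
\end{equation*}
Denote by $\xi_{N,1}^\pm<\xi_{N,2}^\pm<\dots$ the switchings of $v_N^\pm$. The corresponding control switches at the times $T-\xi_{N,l}^\pm$.

\begin{theorem}\label{asym}
Let $W^T\in\RR_T^{L'}$ with $L'<L$, and let the limit $W^T(0^+)=\beta L$ exist. Put $\nu_\pm=(1\mp\beta)/2$. Then, as $N\to\infty$,
\begin{enumerate}
\item[\upshape(i)] $N^2\tau_N\to(1-\beta^2)T$;
\item[\upshape(ii)] $N^2\xi_{N,2l-1}^\pm\to Tj_{-\nu_\pm,l}^2$ and $N^2\xi_{N,2l}^\pm\to Tj_{\nu_\pm,l}^2$ for each fixed $l\ge1$;
\item[\upshape(iii)] $\sqrt N\,\|W^T-W_N^\pm\|\to LT^{1/4}E(\nu_\pm)\in(0,\infty)$.
\end{enumerate}
\end{theorem}

First we associate a string with any target whose problem is regular for all $N$. Put $X_0=0$ and $\ell=\sum_{j\ge0}r_j\le\infty$. Let $m(x)$, $0\le x<\ell$, be the mass function with $m(0)=0$ and density $r_j^{-2}$ on $(X_j,X_{j+1})$. Then $m(X_n)=M_n$. Let $\varphi,\psi$ solve $dg'=k^2g\,dm$ with $\varphi(0)=\psi'(0)=1$ and $\varphi'(0)=\psi(0)=0$. Across $(X_j,X_{j+1})$, the row $(g',kg)$ is multiplied on the right by $U_{r_j}$. Hence
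\begin{equation}\label{str}
A=\psi'(X_n),\quad B=k\psi(X_n),\quad C=\varphi'(X_n)/k,\quad D=\varphi(X_n).
\end{equation}
For $k>0$, integrating \eqref{br} against $e^{-st}$ gives $B/D\le Z_v\le A/C$. The ratio of these bounds is $1+1/\Delta\le1+\tau_N/s$, and it tends to $1$. So the characteristic function of the string is
\begin{equation}\label{H}
H(k^2):=\lim_{x\to\ell}\frac{\psi(x)}{\varphi(x)}=\frac{Z_v}k=\lim_{N\to\infty}\frac A{kC}.
\end{equation}

We use the following theorem of Kasahara \cite{K} (see also \cite{KW}). \emph{If the characteristic function of a string varies regularly at $0$ with index $-\theta$, $0<\theta<1$, then $\ell=\infty$ and $m$ varies regularly at infinity with index $1/\theta-1$.}

\begin{proof}[Proof of Theorem \ref{asym}]
We have $|\beta|\le L'<1$ and $\KK[v(\varepsilon\,\cdot)](x)=W^T(\sqrt\varepsilon x)\to\beta$ for $x>0$ as $\varepsilon\to0^+$. The kernel of $\KK$ is integrable in $\xi$, and $\KK$ is injective. So every weak-$*$ limit point of $v(\varepsilon\,\cdot)$ equals $\beta$, i.e.,
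\begin{equation}\label{weak}
v(\varepsilon\,\cdot)\to\beta\quad\text{weakly-$*$ in }L^\infty(0,\infty).
\end{equation}
Regarding $Z_v$ as a function of $s>0$, we obtain
\begin{equation*}
\ln\frac{Z_v(\varepsilon s)}{Z_v(\varepsilon)}=\frac12\int_0^\infty v(\varepsilon\xi)\Bigl(\frac1{\xi+s}-\frac1{\xi+1}\Bigr)d\xi\to-\frac\beta2\ln s
\end{equation*}
locally uniformly. By \eqref{H}, $H$ varies regularly at $0$ with index $-\theta$, where $\theta=(1+\beta)/2$. Kasahara's theorem gives
\begin{equation*}
m_n(x):=m(X_nx)/M_n\to x^{1/\theta-1}\quad\text{uniformly on }[0,1].
\end{equation*}

Put $k^2=\lambda\tau_N$. The functions $\varphi(X_nx)$ and $\psi(X_nx)/X_n$ solve $dg'=\lambda g\,dm_n$. Expand them and their $x$-derivatives in powers of $\lambda$. The coefficient of $\lambda^j$ is a $j$-fold iterated integral with respect to $dm_n$. It is at most $1/j!$, and it converges to the corresponding integral for $x^{1/\theta-1}$. For this limiting mass function, substitution of a series shows that the two solutions are $G_{-\theta}(\lambda x^{1/\theta})$ and $xG_\theta(\lambda x^{1/\theta})$, where
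\begin{equation*}
G_\nu(\lambda)=\sum_{j=0}^\infty\frac{\bigl((1-\beta^2)\lambda/4\bigr)^j}{j!\,(\nu+1)\cdots(\nu+j)} .
\end{equation*}
Their derivatives at $x=1$ are $\lambda G_{1-\theta}(\lambda)$ and $G_{\theta-1}(\lambda)$. By \eqref{str},
\begin{equation}\label{bes}
A\to G_{\theta-1},\qquad\frac B{kX_n}\to G_\theta,\qquad\frac C{kM_n}\to G_{1-\theta},\qquad D\to G_{-\theta}
\end{equation}
locally uniformly in $\lambda\in\mathbb C$. For $\nu>-1$, $G_\nu$ is a normalized Bessel function. Its zeros are simple and equal $-j_{\nu,l}^2/(1-\beta^2)$, and $\ln G_\nu(\lambda)\sim\sqrt{(1-\beta^2)\lambda}$ as $\lambda\to+\infty$.

(i) By \eqref{cmp}, $(1-L')\wh\chi_n\le\wh h\le(1+L')\wh\chi_n$. Integrating against $e^{-st}$ and using \eqref{hD} and \eqref{zero}, we get
\begin{equation*}
(1-L')\ln\coth^2nk\le\ln\Bigl(1+\frac1{BC}\Bigr)\le(1+L')\ln\coth^2nk,\qquad k>0 .
\end{equation*}
Let $n^2\tau_N\to\rho\in[0,1]$ along a subsequence. For fixed $\lambda>0$, we have $nk\to\sqrt{\rho\lambda}$ and $BC\to\lambda G_\theta(\lambda)G_{1-\theta}(\lambda)$. The left inequality shows that $\rho>0$. The two inequalities then show that $\lambda G_\theta G_{1-\theta}e^{-2\sqrt{\rho\lambda}}$ stays between positive constants as $\lambda\to+\infty$. Hence $\rho=1-\beta^2$.

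(ii) By the proof of Lemma \ref{princ}, the odd-numbered switchings of $v_N^+$ are the points $\xi=-\sinh^2k\in(0,1)$ where $A=0$, and the even-numbered ones are those where $C=0$. For $v_N^-$, the same holds with $D$ and $B$. All zeros of these four functions have $s\in[-1,0]$. For bounded $\lambda$, we have $-\sinh^2k\sim-\lambda\tau_N$. Since $\nu_+=1-\theta$ and $\nu_-=\theta$, assertion (ii) follows from (i), \eqref{bes} and Hurwitz's theorem.

(iii) By \eqref{pl},
\begin{equation*}
n\|W^T-W_N^\pm\|^2=\frac2\pi\int_0^\infty\frac{g_n(t)^2}{t^{3/2}}\,dt,\qquad
g_n(t)=\pm t\int_0^\infty e^{-t\xi}(v_N^\pm-v)\Bigl(\frac\xi{n^2}\Bigr)d\xi .
\end{equation*}
By \eqref{br}, Lemma \ref{dom} and \eqref{cs}, $0\le g_n(t)\le2\Theta(n^2t)\le2\min\{1,5t\}$. By (ii) and \eqref{weak},
\begin{equation*}
g_n(t)\to1\mp\beta+2\sum_{l=1}^\infty\bigl(e^{-j_{\nu_\pm,l}^2t}-e^{-j_{-\nu_\pm,l}^2t}\bigr).
\end{equation*}
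Dominated convergence gives (iii) with a finite limit. The limit is positive because the last expression tends to $2\nu_\pm>0$ as $t\to\infty$.
\end{proof}

\section{Examples}\label{ex}

In \cite[Examples 8.1 and 8.2]{FK}, $T=1$, the controls take values in $[0,1]$, and the targets are generated by the functions $\xi$ and $1-\xi$, respectively. Subtracting $1/2$ from all controls does not change the errors. It leads to $L=1/2$ and $v=\mp L(1-2\xi)$. Since $|v|<L$ inside $(0,1)$, problem \eqref{mp} has more than one solution, so it is regular for all $N$. By Lemma \ref{princ}, the bang-bang solutions computed in \cite{FK} for odd $N$ are $\frac12+v_N^-$.

The first example illustrates Theorem \ref{main}.

\begin{example}\label{ex1}
Let $T=1$, $L=1/2$ and $v=L(1-2\xi)$. Then
\begin{equation*}
Z:=Z_{v/L}=e^{-1}\Bigl(1+\frac1s\Bigr)^{s+1/2}=\exp\Bigl(\frac43z^2+\frac8{15}z^4+\frac{12}{35}z^6+\frac{16}{63}z^8+\dots\Bigr).
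\end{equation*}
Algorithm \eqref{step} gives $r_0=r_1=1$, $r_2=r_3=5$, $r_4=r_5=185/13$, $r_6=r_7\approx30.91$, $r_8\approx57.26$. The resulting bounds are shown in Table \ref{tab}. No switching point is needed to obtain them.

As a check, take $N=1$. The switchings of $v_1^-$ are $\frac1{12},\frac7{12}$, and those of $v_1^+$ are $\frac5{12},\frac{11}{12}$. Formulas \eqref{pl} and \eqref{diam} give $d_1\approx0.598$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$N$&$1/\tau_N$&$\kappa_1L\tau_N^{1/4}$&$\kappa_\infty L\tau_N^{1/4}$\\
\hline
1&15.4&0.580&0.615\\
3&64.8&0.405&0.430\\
5&183.6&0.312&0.331\\
7&418.4&0.254&0.270\\
\hline
\end{tabular}
\caption{Lower and upper bounds for $d_N$, rounded outwards.}\label{tab}
\end{table}
\end{example}

The second example shows that the order $N^{-1/2}$ may fail when $L'=L$. It also shows that the constant $\kappa_1$ can be attained asymptotically by a fixed target.

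\begin{example}\label{ex2}
For the target of Example \ref{ex1}, we prove that
\begin{equation}\label{exas}
\tau_N\sim\frac{32}{N^4},\qquad\|W^T-W_N^-\|\sim d_N\sim\frac{2^{1/4}\kappa_1}N,\qquad\|W^T-W_N^+\|=o\Bigl(\frac1N\Bigr).
\end{equation}

Since $\varphi\psi'-\varphi'\psi=1$, formulas \eqref{str} give
\begin{equation}\label{CA}
\frac C{kA}=\int_0^{X_n}\frac{dm}{(\psi')^2}.
\end{equation}
Let $N\to\infty$ and then $k\to0^+$. By \eqref{H} and monotone convergence, $\lim M_n=\lim_{k\to0}1/(kZ)=e$.

The bounded function $1/Z$ is the Carath\'eodory function of the probability measure on the unit circle with the density
\begin{equation*}
\frac e{2\pi}\sin(\pi\xi)\Bigl(\frac\xi{1-\xi}\Bigr)^{1/2-\xi},\qquad\xi=\frac{|z-1|^2}4,
\end{equation*}
with respect to arc length. By \eqref{step}, its Schur parameters are $(r_j-r_{j+1})/(r_j+r_{j+1})$. By Geronimus' theorem, they are the coefficients of the Szeg\H o recursion \cite{S}. Hence the square of the $j$-th orthonormal polynomial at $z=1$ is $r_j$, and $1/X_n$ is the Christoffel function of order $n-1$ at $z=1$.

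Suppose that a density on the circle is positive a.e.\ and equals $g(z)|z-1|^a$ near $1$, where $a>-1$ and $g$ is positive and continuous. By \cite[Theorem 1.1]{DT}, its Christoffel function at $1$ is asymptotic to $g(1)\,4^{a+1}\Gamma(\frac{a+1}2)\Gamma(\frac{a+3}2)\,n^{-a-1}$. In our case $a=3$ and $g(1)=e/16$. So $1/X_n\sim32e/n^4$, and $\tau_N\sim32/N^4$.

Now put $k^2=\lambda\tau_N$ with fixed $\lambda>0$. The total mass is finite and $X_n\to\infty$, so $\int_0^{X_n}x\,dm=o(X_n)$. Since $\psi\le x\psi'$, on $[0,X_n]$ we have
\begin{equation*}
1\le\psi'\le\exp\Bigl(k^2\int_0^{X_n}x\,dm\Bigr)\to1 .
\end{equation*}
By \eqref{str} and \eqref{CA}, $B\sim kX_n$ and $C\sim kM_n$, so $BC\to\lambda$. The polynomial $\Delta(\tau_Ns)=s+\dots$ has nonnegative coefficients. Therefore $\Delta(\tau_Ns)\to s$ locally uniformly in $\mathbb C$. By \eqref{Th} and the continuity theorem for Laplace transforms, the distribution functions $\Theta(t/\tau_N)$ tend to $1-e^{-t}$. Lemma \ref{dom} and \eqref{dQ} give $d_N\sim\kappa_1L\tau_N^{1/4}\sim2^{1/4}\kappa_1/N$.

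Finally,
\begin{equation*}
0\le t\bigl(\wh v_N^{\,+}(t)-\wh v(t)\bigr)\le\min\bigl\{2L\Theta(t),\ L-t\wh v(t)\bigr\},
\end{equation*}
and $L-t\wh v(t)\to0$ as $t\to\infty$ because $v(0^+)=L$. Replace $t$ by $t/\tau_N$ in \eqref{pl}. Dominated convergence gives $\|W^T-W_N^+\|=o(\tau_N^{1/4})$. With \eqref{diam}, this proves \eqref{exas}.

Replacing $v$ by $-v$ interchanges the roles of the two principal solutions. Thus the error is asymptotic to $2^{1/4}\kappa_1/N=2.734\ldots/N$ in \cite[Example 8.2]{FK}, and it is $o(1/N)$ in \cite[Example 8.1]{FK}.
\end{example}

\end{document}
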